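# A one-pass method with nearly linear memory for ill-conditioned stochastic split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the split feasibility problem in $\mathbb R^n$ for two arbitrary families of closed convex sets. The constraints arrive as independent samples, and each is seen in full, but only once. For a normalized problem with a solution in the unit ball, we give an algorithm that keeps $O(n\log^4(2n/\varepsilon\Gamma))$ bits between samples and reads $(2n/\Gamma)^{O(1)}\exp O\big(\sqrt{\log (2n)\log(1/\varepsilon)}\big)$ samples. Its output violates a fresh constraint by $\varepsilon$ or more with probability at most $\Gamma$. Random projections can need order $\varepsilon^{-2}$ samples for this task. We assume no regularity and do not restrict the computation within a step. A bound on a truncated objective covers inconsistent problems. As a consequence, the memory–sample lower bound conjectured by Sharan, Sidford and Valiant for Gaussian regression cannot hold with a fixed exponent for all polynomially bounded condition numbers.

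## 1 Introduction

Let $A$ be a real $m\times n$ matrix, and let $C_i\subset\mathbb R^n$ and $Q_j\subset\mathbb R^m$ be nonempty closed convex sets. The stochastic split feasibility problem is

$$\text{Find } x\in\bigcap_{i\in\mathcal I}C_i\ \text{ such that }\ Ax\in\bigcap_{j\in\mathcal J}Q_j.\tag{SSF}$$

It extends the problem of Censor et al. [3] to infinite families. Following work on convex feasibility [13, 14], Yen [21] draws a random pair of indices $\xi=(\omega,\theta)$ and minimizes

$$\mathcal F(x)=\tfrac12\mathbf E\,d_\xi(x)^2,\qquad d_\xi(x)=\big(\operatorname{dist}^2(x,C_\omega)+\beta\operatorname{dist}^2(Ax,Q_\theta)\big)^{1/2},$$

where $\beta>0$. Put $L=1+\beta\|A\|^2$, and suppose that the solution set $S$ is within distance $R$ of the starting point. By [21, Proposition 3.4], random projections reach $\mathbf P\{d_\xi(x)\ge\eta\}\le\Gamma$ after $O(LR^2/\eta^2\Gamma)$ samples. Under linear regularity with constant $\kappa$, they halve the distance to $S$ in $O(L\kappa)$ samples. Renegar and Zhou [16], whose accuracy criterion we follow, prove bounds of the same kind for Polyak steps.

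Ellipsoid and rescaling methods [5, 9] depend only logarithmically on the accuracy, but they store an $n\times n$ matrix. Projection methods are used largely because they do not. This raises a basic question: *is polynomial dependence on accuracy and conditioning the price of small memory?*

Earlier results point towards a positive answer. For linear equations, acceleration reduces the condition number only to its square root [7], and further gains were obtained for clustered spectra [11]. For feasibility with a separation oracle, Blanchard [2] proved that nearly linear memory forces essentially $\varepsilon^{-2}$ queries at accuracy $\varepsilon$, over a wide range of $\varepsilon$. For a stream of Gaussian linear equations, Sharan, Sidford and Valiant [18] proved a memory–sample tradeoff; see also [15]. They conjectured that subquadratic memory forces $n\cdot\mathrm{poly}(\chi)$ samples, where $\chi$ is the condition number of the covariance.

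We show that the answer is negative when each sampled constraint can be inspected in full. With $\varepsilon=\eta/(2\sqrt LR)$,

$$O\Big(n\log^4\frac{2n}{\varepsilon\Gamma}\Big)\ \text{ bits}\qquad\text{and}\qquad\Big(\frac{2n}{\Gamma}\Big)^{C}\exp\Big(C\sqrt{\log (2n)\log(1/\varepsilon)}\Big)\ \text{ samples}\tag{1}$$

suffice for all convex sets and all distributions. Throughout, $C$ denotes an absolute constant. For every $c\in(0,1]$, the sample bound is at most $(2n/\Gamma)^{O(1/c)}\varepsilon^{-c}$. To our knowledge, no such bound was known in one pass with nearly linear memory, even for hyperplanes with Gaussian normals.

The algorithm uses a dense preconditioner but never stores it. Whenever a column is needed, it is recomputed from new samples, and random rounding makes every recomputation return the same column.

Several ingredients are borrowed. Random rounding inside a recursion of square-root depth is due to Saks and Zhou [17], and it is applied to statistical estimates in [6]. Exact linear algebra in linear space is developed in [12]. Chains of preconditioners appear in [8, 10], outlier removal in [4], sketched leverage scores in [19], and maximal-volume spanning sets in [1].

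Section 2 describes the model and proves three lemmas. Section 3 contains the algorithm and the main theorems. Section 4 gives two examples, the second of which concerns the conjecture of [18].

## 2 Problem formulation

A *one-pass algorithm* holds a string of bits, whose length is its memory. At each step it receives an independent sample from an unknown distribution. It then replaces the string by a measurable function of the string, the sample and fresh random bits. The output is a function of the last string. The parameters, including $A$ and $\beta$, are read-only. As in [2, 18, 20], the computation within one step is not restricted.

We work with a more general normalized problem. A sample $\xi$ is a convex 1-Lipschitz function $f_\xi:\mathbb R^n\to[0,\infty)$, with $f_\xi(x)$ measurable in $\xi$. Given $\varepsilon,\Gamma\in(0,\frac12]$, we seek $\hat x$ with

$$\mathbf E\min\{f_\xi(\hat x),\varepsilon\}\le\inf_{\|z\|\le1}\mathbf E f_\xi(z)+\Gamma\varepsilon.\tag{P}$$

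Here $\xi$ is independent of $\hat x$, and the expectation is over both. We write $\mathbf E_\xi$ and $\mathbf P_\xi$ when only the fresh sample is random. We also write $\|h\|_H=(h^THh)^{1/2}$, and $\Pi_a$ for the projection onto the ball of radius $a$ about the origin.

The first lemma replaces one constraint by at most $n$ half-spaces.

**Lemma 2.1.** *For every $\xi$, $x\in\mathbb R^n$ and $e>0$, there are a matrix $H=H_\xi(x,e)$ and a vector $v=v_\xi(x,e)$ such that:*

*(i) $0\preceq H\preceq ne^{-2}I$ and $\|v\|\le(n+1)/e+1$.*

*(ii) If $\|h\|_H^2\le1/n$, then $f_\xi(x+h)\le f_\xi(x)+e$.*

*(iii) For every $y\in\mathbb R^n$,*

$$\langle v,x-y\rangle\ge\|x-y\|_H+\frac{f_\xi(x)}e+\|x\|-\Big(2n+(2n+1)\frac{f_\xi(y)}e+\|y\|\Big).$$

*Proof.* The closed convex set $D=\{h:f_\xi(x+h)\le f_\xi(x)+e\}$ contains the ball of radius $e$. Its polar $D^\circ$ is therefore compact and lies in the ball of radius $1/e$. Let $k\le n$ be the dimension of the span of $D^\circ$. Choose $a_1,\dots,a_k\in D^\circ$ spanning a parallelepiped of maximal $k$-volume. By Cramer's rule, each $a\in D^\circ$ is a combination of the $a_i$ with coefficients in $[-1,1]$.

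Let $g$ be a subgradient of $f_\xi/e+\|\cdot\|$ at $x$, and set

$$H=\sum_i a_ia_i^T,\qquad v=g+\sum_i a_i.$$

Then (i) holds. If $\|h\|_H^2\le1/n$, then $\langle a,h\rangle\le\sum_i|\langle a_i,h\rangle|\le1$ for all $a\in D^\circ$. Thus $h\in D^{\circ\circ}=D$, which proves (ii).

For (iii), put $s=1+f_\xi(y)/e$. Convexity and nonnegativity give $(y-x)/s\in D$, so $\langle a_i,y-x\rangle\le s$. Hence

$$\|x-y\|_H\le\sum_i|\langle a_i,y-x\rangle|\le2ns+\sum_i\langle a_i,x-y\rangle.$$

Adding the subgradient inequality for $g$ gives (iii). □

Only countably many pairs $(x,e)$ will occur. For these we fix choices of $H$ and $v$ that are measurable in $\xi$, using the measurable maximum theorem. If $f_\xi$ is the distance to a hyperplane or a half-space, then $H$ has rank one.

For a positive definite matrix $B$, let $W(B)$ be the upper triangular matrix with positive diagonal such that $W(B)^TBW(B)=I$. The next lemma is a simple instance of linear algebra in linear space; compare [12].

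**Lemma 2.2.** *Let $\Delta\le1$ be a power of two. Let $B\succeq\Delta I$ be a symmetric $n\times n$ matrix with entries in $\Delta\mathbb Z\cap[-3,3]$. Any column of $W(B)$, rounded down to multiples of $\Delta$, can be computed with at most $3n^6$ readings of entries of $B$. The order of the readings does not depend on $B$, and $O(n\log(2n/\Delta))$ bits are kept between them.*

*Proof.* Let $Z$ be a square submatrix of the integer matrix $B/\Delta$, and put $K=3/\Delta$. Then $|\det Z|\le(nK)^n$. So $\det Z$ is determined by its residues modulo the first $n$ primes above $2nK$, each of which has $O(\log(2nK))$ bits.

Modulo one such prime, compute the traces of the first $n$ powers of $Z$ by multiplying each basis vector repeatedly by $Z$. This takes at most $n^4$ readings and stores $O(n)$ residues. Since the prime exceeds $n$, Newton's identities give the determinant. Thus $\det Z$ is found with $n^5$ readings and $O(n\log(2nK))$ bits.

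Let $D_k$ be the determinant of the leading $k\times k$ block of $B$, with $D_0=1$, and let $c_{ki}$ be the $(k,i)$ cofactor of that block. Then

$$W(B)_{ik}=c_{ki}/\sqrt{D_{k-1}D_k}\qquad(i\le k).$$

We compute and round these entries one at a time. Each uses three determinants and has absolute value at most $\Delta^{-1/2}$. □

**Lemma 2.3.** *(i) Let $a\in\mathbb R$, and let $s$ be uniform on $\{0,1/q,\dots,(q-1)/q\}$. With probability at least $1-1/q$, we have $\lfloor a'+s\rfloor=\lfloor a+s\rfloor$ for all $a'$ with $|a'-a|<1/(2q)$.*

*(ii) Let $B\succeq0$ be nonzero, and let $\sigma_1,\dots,\sigma_\ell$ be independent and uniform on $\{-1,1\}^n$. Then*

$$\mathbf P\Big\{\frac1\ell\sum_i\sigma_i^TB\sigma_i\le\frac12\operatorname{tr}B\Big\}\le \exp(-\ell/24).$$

*Proof.* (i) At most one value of $s$ puts $a+s$ at distance less than $1/(2q)$ from an integer.

(ii) The variable $Z=\sigma_1^TB\sigma_1/\operatorname{tr}B$ is nonnegative, with $\mathbf EZ=1$ and $\mathbf EZ^2\le3$. Hence $\mathbf E\exp(-tZ)\le\exp(-t+3t^2/2)$ for $t\ge0$. Apply the exponential Markov inequality with $t=1/6$. □

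## 3 The algorithm and its convergence analysis

Put $\Lambda=\log_2(2n/\varepsilon\Gamma)$. There are $J=1+\lceil\log_2(1/\varepsilon)\rceil$ stages, with tolerances $\varepsilon_j=2^{J-j}\varepsilon$. Thus $\varepsilon_1\ge1$ and $\varepsilon_J=\varepsilon$.

Let $T$ be the least multiple of 5 with $4^{T/5}\ge4n/\varepsilon^2$, and put $b=\lceil\sqrt{T\log_2(2n)}\rceil$. Then $\log_2(2n)\le b\le T$. Let $\Delta$ be the largest power of two not exceeding $2^{-b}/(20n)$. Finally, set

$$\tau=\Big\lceil\frac{16nTJ}\Gamma\Big\rceil,\quad\rho=\Big\lceil\frac{448n\tau J}\Gamma\Big\rceil,\quad q=\Big\lceil\frac{12n^2TJ}\Gamma\Big\rceil,\quad r=\frac1{\sqrt{2n\tau}},\quad\lambda=\frac\Gamma{136n\rho},$$

$$M=\frac\rho{\lambda r},\qquad\alpha=\frac\Gamma{16M^2},\qquad N=\Big\lceil\frac{784\rho^2}{\alpha\Gamma}\Big\rceil,\qquad\iota=\frac{\alpha\Gamma}{224\rho}.$$

These nine numbers and their reciprocals are bounded by $(2n\Lambda/\Gamma)^{O(1)}$. An integer $\ell$ will be chosen in Proposition 3.4.

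We first state the algorithm in an ideal form, which uses exact expectations and stores matrices. Proposition 3.4 removes both features. The sets $\Omega^j$ consist of the samples that have not been discarded as outliers.

**Algorithm.**

**Stage 0:** Let $x_1=0$, and let $\Omega^1$ be the whole sample space.

**Stage $j$** ($1\le j\le J$)**:** Write $H_\xi=H_\xi(x_j,\varepsilon_j)$.

*Step 1 (preconditioner).* Set

$$G_0=4^{T/5}I,\qquad U_0=2^{-T/5}I,\qquad\Omega_0=\{\xi\in\Omega^j:f_\xi(x_j)\le\rho\varepsilon_j\}.$$

For $t=1,\dots,T$, do the following.

(a) Put $G_t=\frac12G_{t-1}+I+\mathbf E_\xi[H_\xi1_{\Omega_{t-1}}]$.

(b) Put $t'=b\lfloor(t-1)/b\rfloor$ and $B_t=U_{t'}^TG_tU_{t'}$. Draw $s_t$ as in Lemma 2.3(i), and form $\tilde B_t$ by replacing each entry $a$ of $B_t$ by $\Delta\lfloor a/\Delta+s_t\rfloor$. Let $W_t$ be $W(\tilde B_t)$ rounded down to multiples of $\Delta$. Put $U_t=U_{t'}W_t$.

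(c) Draw new sign vectors $\sigma_1,\dots,\sigma_\ell$. Let $\Omega_t$ consist of those $\xi\in\Omega_{t-1}$ for which

$$\frac1\ell\sum_i\|U_t\sigma_i\|_{H_\xi}^2\le\tau\qquad\text{and}\qquad\operatorname{tr}(U_t^TH_\xi U_t)\le2\tau.\tag{2}$$

At the end, put $U=U_T$ and $\Omega^{j+1}=\Omega_T$.

*Step 2 (descent).* If $j<J$, let $g_\xi(y)=v_\xi(y,\varepsilon_{j+1})$. If $j=J$, let $g_\xi(y)$ be the subgradient of $f_\xi/\varepsilon$ at $y$ of least norm. Start from $u_0=0$. For $k=0,\dots,N-1$, draw a new sample $\xi$ and compute

$$y_k=x_j+Uu_k,\qquad p_k=1_{\Omega^{j+1}}(\xi)\,\Pi_M\big(U^Tg_\xi(y_k)\big),\qquad u_{k+1}\approx\Pi_{7\rho}(u_k-\alpha p_k).$$

Let $x_{j+1}=y_k$ for an independent uniform index $k\in\{0,\dots,N-1\}$.

**Output:** $x_{J+1}$.

The sign $\approx$ means that $g_\xi(y_k)$ is rounded before it is used and that the result is rounded towards zero. Projections are nonexpansive, and $\|U\|\le\sqrt2$ by the next proposition. So $O(\Lambda)$ binary places ensure that $u_{k+1}$ is within $\iota$ of the exact update and that $\|u_{k+1}\|\le7\rho$. In the analysis, $p_k$ is the unrounded vector.

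**Proposition 3.1.** *The algorithm is well defined, and the following hold in every stage.*

*(i) $G_t\succeq I$ and $\frac12I\preceq U_t^TG_tU_t\preceq2I$ for $0\le t\le T$. In particular, $\|U_t\|\le\sqrt2$.*

*(ii) $H_\xi\preceq4\tau G_t$ for $\xi\in\Omega_t$ and $0\le t\le T$.*

*(iii) $\frac12G_{t-1}\preceq G_t\preceq G_{t-1}$ and $\mathbf P_\xi(\Omega_{t-1}\setminus\Omega_t)\le3n/\tau$ for $1\le t\le T$.*

*Proof.* We use induction on $t$. Lemma 2.1(i) and the choice of $T$ give the claims for $t=0$, and also $G_1\preceq G_0$. For $t\ge2$,

$$G_t-G_{t-1}=\tfrac12(G_{t-1}-G_{t-2})-\mathbf E_\xi[H_\xi1_{\Omega_{t-2}\setminus\Omega_{t-1}}]\preceq0.$$

The lower bounds on $G_t$ follow from its definition.

Since $1\le t-t'\le b$, we obtain $2^{-b-1}I\preceq B_t\preceq2I$. The matrix $\tilde B_t$ is symmetric, and $\|\tilde B_t-B_t\|\le n\Delta\le2^{-b}/20$. Hence

$$0.9B_t\preceq\tilde B_t\preceq1.1B_t.$$

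In particular, $\tilde B_t$ satisfies the assumptions of Lemma 2.2, and the singular values of $B_t^{1/2}W(\tilde B_t)$ lie in $[0.95,1.06]$. Rounding $W(\tilde B_t)$ changes them by at most $\sqrt2\,n\Delta<0.04$. Since $U_t^TG_tU_t=W_t^TB_tW_t$, this proves (i).

On $\Omega_t$ we have $U_t^TH_\xi U_t\preceq2\tau I\preceq4\tau U_t^TG_tU_t$, which proves (ii).

Finally, $U_t^T\mathbf E_\xi[H_\xi1_{\Omega_{t-1}}]U_t\preceq2I$. So each left-hand side in (2) has integral at most $2n$ over $\Omega_{t-1}$, whatever the signs are. By Markov's inequality, the discarded probability is at most $2n/\tau+n/\tau$. □

In the next two propositions, fix $z$ with $\|z\|\le1$ and $\mathbf Ef_\xi(z)\le\varepsilon$. Define

$$X_{j,\xi}(y)=\|y-z\|_{H_\xi(y,\varepsilon_j)}+\frac{f_\xi(y)}{\varepsilon_j}+\|y\|.$$

We call stage $j$ *good* if

$$\mathbf P_\xi\{\xi\in\Omega^j,\ X_{j,\xi}(x_j)>\rho\}\le\frac1{16\tau}.\tag{3}$$

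In a good stage, $U$ makes the remaining problem well conditioned.

**Proposition 3.2.** *Suppose that stages $1,\dots,j$ are good. Then:*

*(i) $\mathbf P_\xi(\Omega^{j+1})\ge1-\Gamma/4$.*

*(ii) $\|U^{-1}(z-x_j)\|\le7\rho$.*

*(iii) If $\xi\in\Omega^{j+1}$ and $y=x_j+Uu$ with $\|u\|\le r$, then $f_\xi(y)\le2\rho\varepsilon_j$ and $\|y\|\le2\rho$.*

*Proof.* (i) By (3) and Proposition 3.1(iii), a good stage discards probability at most

$$\frac1{16\tau}+\frac{3nT}\tau\le\frac{4nT}\tau\le\frac\Gamma{4J}.$$

(ii) By (i) and (3), some $\xi$ has $X_{j,\xi}(x_j)\le\rho$. Hence $\|x_j\|\le\rho$, and $h=z-x_j$ has norm at most $2\rho$.

Put $\nu_t=h^TG_th$. On $\Omega_{t-1}$ we have $h^TH_\xi h\le\rho^2$ outside a set of probability at most $1/(16\tau)$. On that set, Proposition 3.1(ii) gives $h^TH_\xi h\le4\tau\nu_{t-1}$. Therefore

$$\nu_t\le\tfrac12\nu_{t-1}+4\rho^2+\rho^2+\tfrac14\nu_{t-1}=\tfrac34\nu_{t-1}+5\rho^2.$$

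Since $\nu_0\le4^{T/5}\cdot4\rho^2$ and $(3/4)^5<1/4$, we get $\nu_T\le24\rho^2$. By Proposition 3.1(i), $\|U^{-1}h\|^2\le2\nu_T\le48\rho^2$.

(iii) By (2), $\|Uu\|_{H_\xi}^2\le2\tau r^2=1/n$. Lemma 2.1(ii) and the definition of $\Omega_0$ give $f_\xi(y)\le(\rho+1)\varepsilon_j$. Also $\|y\|\le\rho+\sqrt2\,r\le2\rho$. □

**Proposition 3.3.** *The output of the ideal algorithm satisfies*

$$\mathbf E\min\{f_\xi(x_{J+1})/\varepsilon,1\}\le\mathbf Ef_\xi(z)/\varepsilon+3\Gamma/4.$$

*Proof.* Condition on everything before Step 2 of stage $j$, and suppose that stages $1,\dots,j$ are good. For $j<J$, put

$$Y_\xi=X_{j+1,\xi},\qquad\psi_\xi(y)=2n+(2n+1)f_\xi(y)/\varepsilon_{j+1}+\|y\|.$$

For $j=J$, put $Y_\xi=\psi_\xi=f_\xi/\varepsilon$. All these functions are nonnegative. By Lemma 2.1(iii) in the first case and convexity in the second,

$$\langle g_\xi(y),y-z\rangle\ge Y_\xi(y)-\psi_\xi(z),\qquad\langle g_\xi(y),y-y'\rangle\ge-\psi_\xi(y')\tag{4}$$

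for all $y,y'$.

Let $\xi\in\Omega^{j+1}$. Proposition 3.2(iii) gives $\psi_\xi(y')\le16n\rho$ whenever $y'=x_j+Uu$ with $\|u\|\le r$. Optimizing over $u$ in the second inequality of (4), we find

$$\langle g_\xi(y),y-x_j\rangle\ge r\|U^Tg_\xi(y)\|-16n\rho.$$

Put $z^*=(1-\lambda)z+\lambda x_j$. Combining the last inequality with the first one in (4) gives

$$\langle g_\xi(y),y-z^*\rangle\ge(1-\lambda)Y_\xi(y)+\lambda r\|U^Tg_\xi(y)\|-\psi_\xi(z)-16n\rho\lambda.\tag{5}$$

By Proposition 3.2(ii), $z^*=x_j+Uu^*$ with $\|u^*\|\le7\rho$. We claim that the sample $\xi$ used at iteration $k$ satisfies

$$\langle p_k,u_k-u^*\rangle\ge1_{\Omega^{j+1}}(\xi)\min\{Y_\xi(y_k),\rho\}-\psi_\xi(z)-\Gamma/8.\tag{6}$$

If $\xi\notin\Omega^{j+1}$, the left side is zero and the claim is clear. If $\xi\in\Omega^{j+1}$ and $\|U^Tg_\xi(y_k)\|\le M$, it follows from (5), because $(1-\lambda)Y\ge\min\{Y,\rho\}-\lambda\rho$ and $17n\rho\lambda=\Gamma/8$. In the remaining case, multiply (5) by $M/\|U^Tg_\xi(y_k)\|<1$ and use $\lambda rM=\rho$.

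The usual estimate for projected gradient steps [22], with the rounding error included, is

$$\|u_{k+1}-u^*\|^2\le\|u_k-u^*\|^2-2\alpha\langle p_k,u_k-u^*\rangle+\alpha^2M^2+28\rho\iota.$$

Summing over $k$ gives

$$\frac1N\sum_k\langle p_k,u_k-u^*\rangle\le\frac{49\rho^2}{2\alpha N}+\frac{\alpha M^2}2+\frac{14\rho\iota}\alpha\le\frac\Gamma8.$$

The sample at iteration $k$ is independent of $y_k$. So (6) yields, under our conditioning,

$$\mathbf E\big[1_{\Omega^{j+1}}(\xi)\min\{Y_\xi(x_{j+1}),\rho\}\big]\le\mathbf E\psi_\xi(z)+\Gamma/4.\tag{7}$$

For $j<J$, the right side of (7) is at most $4n+3\le7n$. Two applications of Markov's inequality show that stage $j+1$ fails to be good with conditional probability at most $112n\tau/\rho\le\Gamma/(4J)$. Stage 1 is good because $\mathbf E_\xi X_{1,\xi}(0)\le\sqrt n+2\le7n$. Thus all stages are good with probability at least $1-\Gamma/4$.

On this event we use (7) with $j=J$. The discarded samples add at most $\Gamma/4$, by Proposition 3.2(i). The complementary event adds at most $\Gamma/4$, since the truncated loss is at most 1. □

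**Proposition 3.4.** *For a suitable $\ell=O(\Lambda)$, there is a one-pass algorithm with the resources (1) whose output equals that of the ideal algorithm with probability at least $1-\Gamma/4$.*

*Proof.* *Stored data.* For every stage so far, we keep the point $x_j$, the shifts $s_t$ and the vectors $U_t\sigma_i$. We do not keep the matrices. To decide whether a sample lies in one of the sets $\Omega_t$ or $\Omega^j$, we apply all the defining tests except the trace tests in (2). This needs only the sample and the stored data.

*Estimating an entry.* Unrolling (a) gives

$$G_t=\gamma_tI+\mathbf E_\xi[w_t(\xi)H_\xi],\qquad w_t=\sum_{i=0}^{t-1}2^{i+1-t}1_{\Omega_i},$$

where $\gamma_t$ is a known number. If $c,c'$ are columns of $U_{t'}$, the corresponding entry of $B_t$ is

$$\gamma_t\langle c,c'\rangle+\mathbf E_\xi[w_t(\xi)\,c^TH_\xi c'].\tag{8}$$

On $\Omega_i$, Proposition 3.1 gives $2^{i+1-t}H_\xi\preceq8\tau G_t\preceq8\tau G_{t'}$. So the integrand in (8) has absolute value at most $16\tau T$. It is essential that this bound involves no power of $1/\varepsilon$.

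With $c$ and $c'$ in memory, we estimate (8) by an average over $N_1$ new samples, rounding each term with error at most $\Delta/(5q)$. We then apply the shifted rounding in (b), with the stored shift $s_t$.

*Computing a column.* The columns of $U_0$ are known. For $t\ge1$, we compute a column of $W_t$ by Lemma 2.2. Whenever that procedure reads an entry of $\tilde B_t$, we compute two columns of $U_{t'}$ recursively and estimate the entry as above. With $n$ further recursive calls, we accumulate the required column of $U_t=U_{t'}W_t$.

One call makes at most $7n^6$ recursive calls and $3n^6$ estimates of its own. Since $t'$ is a multiple of $b$ smaller than $t$, the depth is at most $\lceil T/b\rceil$. One column therefore costs at most $(2n)^{6\lceil T/b\rceil}$ estimates.

A single sweep through the columns of $U_t$ produces all $\ell$ vectors $U_t\sigma_i$. Each iteration of Step 2 needs two sweeps, one for $Uu_k$ and one to multiply the stored, rounded vector $g_\xi(y_k)$ by $U^T$. So the total number of estimates is at most

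$$N_2=nJ(T+2N)(2n)^{6\lceil T/b\rceil}.$$

Since $b\ge\log_2(2n)$, we have $\log N_2=O(\Lambda)$.

*Number of samples.* By Hoeffding's inequality, we can take $N_1=O\big((\tau Tq/\Delta)^2\Lambda\big)$ so that an average of the integrand in (8) deviates from its mean by more than $\Delta/(5q)$ with probability at most $\Gamma/(12N_2)$. The total number of samples is then at most

$$N_3=N_1N_2+JN\le(2n\Lambda/\Gamma)^{O(1)}\,4^b\,(2n)^{6T/b}.$$

The choice of $b$ bounds the product of the last two factors by $\exp O\big(\sqrt{T\log(2n)}\big)$. Since $T=O(\log(2n/\varepsilon))$ and $\log\Lambda=O(\sqrt\Lambda)$, this gives the sample bound in (1).

The number $N_3$ does not depend on $\ell$. We can therefore set

$$\ell=\lceil24\log(12N_3TJ/\Gamma)\rceil=O(\Lambda).$$

*Memory.* Each $U_t$ is the product of $U_0$ and at most $\lceil T/b\rceil$ matrices with entries in $\Delta\mathbb Z$. Since $\log(1/\Delta)=O(b)$ and $\|U_t\|\le\sqrt2$, its entries are represented exactly by $O(T)$ bits. Every stored vector therefore needs $O(n\Lambda)$ bits.

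The $JT\ell$ vectors $U_t\sigma_i$ take $O(n\Lambda^4)$ bits. Each level of the recursion holds $O(n\Lambda)$ bits, and there are at most $T$ levels. The other data take less space. If an inaccurate estimate causes an overflow or an undefined operation, we stop and output 0. The resource bounds thus hold in every run.

*Agreement with the ideal algorithm.* The order of the calls is fixed, so the role of every position in the stream is known in advance. Run the ideal algorithm with the same shifts, signs, random indices and Step 2 samples. We define three failure events in terms of the ideal objects only.

1. For some stage and some $t$, the conclusion of Lemma 2.3(i) fails for an entry of $B_t/\Delta$. The shift $s_t$ is independent of $B_t$, so this has probability at most $n^2TJ/q\le\Gamma/12$.

2. On some block of $N_1$ samples, the average of the ideal integrand in (8) has error greater than $\Delta/(5q)$. Each block is independent of its integrand, so this has probability at most $\Gamma/12$.

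3. Some sample, read after a pair of tests (2) was created, passes the first test and fails the second. The signs are independent of the matrix $U_t^TH_\xi U_t$ for that sample. By Lemma 2.3(ii), this has probability at most $N_3TJ\exp(-\ell/24)\le\Gamma/12$.

Suppose that none of these events occurs, and argue by induction along the execution. Every membership decision is correct. Every estimate is within $2\Delta/(5q)<\Delta/(2q)$ of the entry of $B_t$, so it is rounded to exactly the entry of $\tilde B_t$. Hence every computed column and every iterate equals its ideal counterpart. □

**Theorem 3.5.** *For all $n\ge1$ and $\varepsilon,\Gamma\in(0,\frac12]$, there is a one-pass algorithm with the resources (1) that solves (P) for every distribution of nonnegative convex 1-Lipschitz functions on $\mathbb R^n$.*

*Proof.* Let $\|z\|\le1$. If $\mathbf Ef_\xi(z)>\varepsilon$, the required inequality is trivial. Otherwise it follows from Propositions 3.3 and 3.4, since the truncated loss is at most $\varepsilon$. The algorithm does not depend on $z$. □

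We now return to (SSF). A sample is the pair of sets $(C_\omega,Q_\theta)$, assumed to be measurable in $\xi$.

**Theorem 3.6.** *Let $x_0\in\mathbb R^n$, $R>0$, $0<\eta\le\sqrt LR$ and $\Gamma\in(0,\frac12]$ be given. There is a one-pass algorithm with the resources (1), where $\varepsilon=\eta/(2\sqrt LR)$, whose output satisfies*

$$\tfrac12\mathbf E\min\{d_\xi(\hat x)^2,\eta^2\}\le\inf_{\|z-x_0\|\le R}\mathcal F(z)+\tfrac12\Gamma\eta^2$$

*for every instance of (SSF), consistent or not. In particular, if $S\ne\emptyset$ and $\operatorname{dist}(x_0,S)\le R$, then $\mathbf P\{d_\xi(\hat x)\ge\eta\}\le\Gamma$.*

*Proof.* The function $d_\xi$ is convex and $\sqrt L$-Lipschitz. Let $\varphi(s)=s^2/(2\eta)$ for $0\le s\le\eta$, and $\varphi(s)=s-\eta/2$ for $s>\eta$. Then $\varphi$ is convex, nondecreasing and 1-Lipschitz, and

$$\varphi(s)\le\frac{s^2}{2\eta},\qquad\min\Big\{\varphi(s),\frac\eta2\Big\}=\frac{\min\{s^2,\eta^2\}}{2\eta}.$$

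Apply Theorem 3.5 to $f_\xi(u)=\varphi(d_\xi(x_0+Ru))/(\sqrt LR)$. The last assertion follows from Markov's inequality. □

To bound the distance to $S$, we use a global form of the linear growth condition of [16]:

$$\mathbf P_\xi\{d_\xi(x)\ge\mu\operatorname{dist}(x,S)\}\ge p\qquad\text{for all }x\in\mathbb R^n.\tag{9}$$

It implies linear regularity with $\kappa=2/(p\mu^2)$. The resulting bound in [21] is $O(L/p\mu^2)$ samples for each halving of the distance.

**Corollary 3.7.** *Suppose that $S\neq\emptyset$, that $\operatorname{dist}(x_0,S)\le R$, and that (9) holds, with known $R$, $p>0$ and $0<\mu\le\sqrt L$. Let $k\ge1$ be an integer and $\delta\in(0,\frac12]$. A one-pass algorithm finds $\hat x$ with $\operatorname{dist}(\hat x,S)\le2^{-k}R$, with probability at least $1-\delta$, using*

$$\Big(\frac{2nk}{p\delta}\Big)^C\exp\Big(C\sqrt{\log(2n)\log(4\sqrt L/\mu)}\Big)\ \text{ samples}\quad\text{and}\quad O\Big(nk+n\log^4\frac{2nk\sqrt L}{p\delta\mu}\Big)\ \text{ bits}.$$

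*Proof.* Apply Theorem 3.6 with $\eta=\mu R/2$ and $\Gamma=p\delta/k$. By (9),

$$p\,\mathbf P\{\operatorname{dist}(\hat x,S)>R/2\}\le\mathbf P\{d_\xi(\hat x)\ge\eta\}\le p\delta/k.$$

Restart from $\hat x$ with radius $R/2$, for $k$ runs in all. Between runs we keep only the current displacement from $x_0$ in units of $R$. It is a dyadic vector of $O(n(k+\Lambda))$ bits. □

## 4 Examples

In both examples $A=0$ and $Q_\theta=\mathbb R^m$, so that $L=1$.

**Example 4.1.** The order $\eta^{-2}$ is sharp for random projections, even in the plane. Let $\eta\le1/4$, $\phi=2\eta$ and $a_\pm=(\phi,\pm\sqrt{1-\phi^2})$. Draw the lines $C_\pm=a_\pm^\perp$ with equal probability, and start at $(1,0)$.

Since $\langle a_+,a_-\rangle\le0$, both projections preserve the wedge $\{x:\langle a_\pm,x\rangle\ge0\}$. So does the method of [21], for every mini-batch size and all steps in $[0,1]$. In the wedge, the distances to the two lines add up to $2\phi x^{(1)}$, where $x^{(1)}$ is the first coordinate. One iteration therefore decreases $x^{(1)}$ by at most $2\phi^2x^{(1)}$.

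It follows that $x^{(1)}\ge1/2$ during the first $1/(16\eta^2)$ iterations. All these iterates, and all their averages, satisfy $\mathbf P_\xi\{d_\xi(x)\ge\eta\}\ge1/2$.

**Example 4.2.** Let $\|z\|\le1$, and let the samples be the equations $\langle a,x\rangle=\langle a,z\rangle$ with $a\sim\mathcal N(0,\Sigma)$. The covariance $\Sigma$ is unknown, and its condition number is at most a given $\chi$. Here $d_\xi(x)=|\langle a,x-z\rangle|/\|a\|$.

We have $|\langle a,h\rangle|\ge\frac12\sqrt{\lambda_{\min}(\Sigma)}\|h\|$ with probability at least $0.6$. Also $\|a\|^2\le10n\lambda_{\max}(\Sigma)$ with probability at least $0.9$. So (9) holds with $p=1/2$ and $\mu=(40n\chi)^{-1/2}$. By Corollary 3.7, $z$ is recovered to any fixed accuracy, with any fixed confidence, from

$$(2n)^{O(1)}\exp\Big(O\big(\sqrt{\log(2n)\log\chi}\big)\Big)\ \text{ samples, with }\ O\big(n\log^4(2n\chi)\big)\ \text{ bits}.$$

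For $\chi=n^s$ with fixed $s\ge1$, this is $n^{O(\sqrt s)}=\chi^{O(1/\sqrt s)}$ samples and $O_s(n\log^4n)$ bits. Hence there is no constant $c>0$ such that subquadratic memory forces $\chi^c$ samples for every polynomially bounded $\chi$. This refutes the conjecture of [18] when its exponent is understood to be absolute. It does not exclude such a bound in a restricted range, such as $\chi\le n$.

## 5 Conclusion

When every sampled constraint is seen once and in full, nearly linear memory does not force a polynomial dependence on the accuracy in stochastic split feasibility problems. Under the growth condition (9), the same is true of the dependence on $\sqrt L/\mu$.

These are results on sample and memory complexity. The powers of $n$ and $1/\Gamma$ are large, and for a general convex set one step uses more information than a single projection. We have not proved a matching lower bound. It remains open whether a number of samples polynomial in $n$, $1/\Gamma$ and $\log(1/\varepsilon)$ is possible with nearly linear memory.
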